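\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\tA}{\tilde{\mathcal A}}
\newcommand{\tB}{\tilde{\mathcal B}}
\newcommand{\tM}{\tilde{\mathcal M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\Large\bf The Isaacs equation for two opponent masses: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

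\begin{abstract}
We give a short proof of a theorem of Bagagiolo, Capuani and Marzufero on a zero-sum game between two masses driven by continuity equations: on a compact invariant set of densities the Isaacs equation satisfies a comparison principle, and the lower value is its unique continuous viscosity solution. As in their paper, the controls are regular velocity fields, the game is confined to a bounded region, and the costs are continuous. No stability estimate for the continuity equation is used. One short-time expansion gives both viscosity inequalities, and one explicit barrier gives both uniqueness and the continuity of the value. The invariant set need only be compact in $L^2$ and bounded in $H^1$, instead of compact in $H^1$.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary: 49N70; Secondary: 49L12; 49L25; 35Q49.

\section{Introduction}

Bagagiolo, Capuani and Marzufero \cite{BCM2} have recently studied a finite-horizon game in which both players are masses of agents, continuing their work \cite{BCM1} on a single player facing a mass. The state is a pair $m=(m^X,m^Y)$ of densities on $\R^d$. Each population chooses the velocity field that transports it:
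\begin{equation}\label{eq:dyn}
m^X_s+\dv(\alpha m^X)=0,\qquad m^Y_s+\dv(\beta m^Y)=0 .
\end{equation}
For an initial position $z=(m,t)$, population $X$ pays to population $Y$ the amount
\begin{equation}\label{eq:J}
J(z,\alpha,\beta)=\int_t^T\ell\big(m(s),s,\alpha(s),\beta(s)\big)\,ds+\psi(m(T)).
\end{equation}
The lower value is $V(z)=\inf_\gamma\sup_\beta J(z,\gamma[\beta],\beta)$, where $\gamma$ runs over the non-anticipating strategies of $X$ in the sense of \cite{EK}. The main result of \cite{BCM2}, Theorems 3.1 and 3.2 there, concerns the problem
\begin{equation}\label{eq:HJI}
\begin{cases}
-V_t+\inf\limits_b\sup\limits_a\big\{\langle D_XV,\dv(am^X)\rangle_{L^2}+\langle D_YV,\dv(bm^Y)\rangle_{L^2}-\ell(m,t,a,b)\big\}=0,\\
V(m,T)=\psi(m),
\end{cases}
\end{equation}
posed on a compact set $\tM$ of positions that is invariant under \eqref{eq:dyn}. It states that subsolutions and supersolutions can be compared, and that $V$ is the unique continuous viscosity solution.

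The proof in \cite{BCM2} follows the scheme of Evans and Souganidis \cite{ES} (see also \cite{BCD}). One estimates the dependence of the trajectories on their initial data and deduces that $V$ is continuous. One then verifies the two viscosity inequalities by separate arguments. Finally, one doubles the variables and studies the maximum points as the penalization becomes singular. For \eqref{eq:dyn} the first step is laborious, because it is carried out in $H^1$ and $W^{1,\infty}$. For that step, for half of the Dynamic Programming Principle and for the subsolution property, \cite{BCM2} relies on \cite{BCM1}.

Here we prove the whole result by a shorter route, which has three steps.
\begin{enumerate}
\item A strategy on $[t,T]$ is a strategy on $[t,t+h]$ together with a family of independent continuations. This gives the Dynamic Programming Principle at once, as an identity $V=S_hV$ for a monotone operator $S_h$.
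\item A first order expansion of $S_h$ on test functions gives both viscosity inequalities for the semicontinuous envelopes of $V$. No continuity of $V$ is needed before the final time.
\item If $u_1$ is a subsolution, $u_2$ is a supersolution and $u_1\le u_2$ at time $T$, then $u_1(z)-u_2(z')$ lies below the explicit barrier $e^{\lambda(T-t)}(\eta+k|z-z'|^2)$. For each $\eta>0$ one fixed $k$ suffices, so there are no maximum points to follow in a limit. Applied to the two envelopes, this also shows that $V$ is continuous.
\end{enumerate}
Thus the estimates on the solution operator and the direct proof of the continuity of $V$ are dropped altogether. What remains of the analysis of \eqref{eq:dyn} is an integration by parts (Lemma \ref{lem:F}).

Our hypotheses (H1)--(H3) below contain those of \cite{BCM2}, including the convention made there that the fields are considered on a bounded region. We ask only that $\tM$ be compact in $L^2$ and bounded in $H^1$, with costs that are $L^2$-continuous on it. Section \ref{sec:ex} shows why this relaxation matters. We obtain the continuity of $V$ on $\tM$, where the theorem is stated. We do not consider its continuity on the whole of $H^1$, which is an auxiliary statement in \cite{BCM2}.

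The tools are classical, and our contribution is their combination for this problem. The game with frozen coefficients and its finitely valued strategies come from \cite{ES}. The operator form of dynamic programming is that of Fleming and Soner \cite[Chapter II]{FS}. The use of envelopes and semicontinuous comparison in place of a priori continuity is due to Barles and Perthame \cite{BP}, and our second step is the monotonicity and consistency argument of Barles and Souganidis \cite{BS}. Bounding $u_1(z)-u_2(z')$ by a supersolution of the doubled equation is an idea of Crandall, Ishii and Lions \cite{CIL}. The integration by parts in Lemma \ref{lem:F}$(iii)$ is the one used in \cite{BCM2}.

Other direct approaches to zero-sum games, by extremal aiming \cite{MO} or by Perron's method \cite{S}, concern finite dimensional dynamics and different classes of strategies. Related $L^2$ formulations appear in \cite{GRS}, for a game with mixed ODE--PDE dynamics, and in \cite{BR}, for a control problem with state constraints.

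The paper is arranged as follows. Section \ref{sec:mass} describes the dynamics and the domain. Section \ref{sec:game} contains the three steps and the main result, Theorem \ref{thm:main}. Section \ref{sec:ex} gives two examples on the choice of the domain, which the proof does not use.

\section{On the evolution of the masses: hypotheses and estimates}\label{sec:mass}

\subsection{The continuity equation}

Fix $T,M>0$. Our hypothesis on the controls is the following.
\begin{itemize}
\item[(H1)] $\tA$ and $\tB$ are nonempty sets of fields $b\in W^{2,\infty}(\R^d,\R^d)\cap H^1(\R^d,\R^d)$ satisfying
\[
\|b\|_{L^\infty}\le M,\qquad \|b\|_{H^1}\le M,\qquad \|\dv b\|_{W^{1,\infty}}\le M .
\]
\end{itemize}
Let $\cB(t,\tau)$ be the set of $\beta\in L^2([t,\tau],W^{2,\infty}\cap H^1)$ with $\beta(s)\in\tB$ for a.e.\ $s$, and define $\cA(t,\tau)$ likewise. Controls that agree a.e.\ are identified. Restrictions and concatenations of controls are controls, and so are measurable functions with finitely many values in the control set.

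The spatial Lipschitz constant of a control $\beta$ is integrable in time. Hence $y'=\beta(y,s)$, $y(t)=x$, has a continuous flow $\Phi(x,t,s)$, which is bi-Lipschitz in $x$. The solution of $\rho_s+\dv(\beta\rho)=0$, $\rho(t)=\bar\rho$, is the push-forward of $\bar\rho$ by this flow (see \cite{AC}):
\begin{equation}\label{eq:push}
\int\theta\,\rho(s)\,dx=\int\theta(\Phi(x,t,s))\,\bar\rho(x)\,dx\qquad\text{for all }\theta\in C_c^\infty(\R^d).
\end{equation}
This is the only fact about the continuity equation that we quote. It shows that a solution can be restarted at any intermediate time, and that its support spreads with speed at most $M$.

\subsection{The invariant domain}

Let $\cH=L^2(\R^d)\times L^2(\R^d)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $z=(m,t)$ and $z'=(m',t')$ put $|z-z'|^2=\|m-m'\|^2+|t-t'|^2$. The trajectory of \eqref{eq:dyn} issuing from $z$ is denoted by $z(s)=(m(s),s)$.
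\begin{itemize}
\item[(H2)] $\tM\subset\cH\times[0,T]$ is nonempty and compact. The densities occurring in $\tM$ are bounded in $H^1(\R^d)$ and vanish outside a fixed ball $Q$. Every trajectory issuing from $\tM$ remains in $\tM$.
\end{itemize}

Let us check that this covers the domain of \cite[\S2.2]{BCM2}. There, densities are extended by zero to $\R^d$. Each population is given its own speed bound $M$, a bounded open set $\Omega$, a constant $R$, and an increasing family of compact sets $K(t)\subset H^1$ whose graph is closed and invariant. The set $\cM(t)$ consists of those $\bar\rho\in K(t)$, supported in $\{\operatorname{dist}(\cdot,\Omega)\le Mt\}$, all of whose evolutions from time $t$ satisfy $\|\rho(s)\|_{W^{1,\infty}}\le R$ on $[t,T]$. The domain is $\bigcup_t\cM^X(t)\times\cM^Y(t)\times\{t\}$.

\begin{proposition}\label{prop:domain}
This domain satisfies {\rm(H2)}, and on it the $L^2$ and $H^1$ topologies coincide.
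\end{proposition}

\begin{proof}
Invariance follows from that of $K(\cdot)$, the speed bound and concatenation of controls. All the claims then follow from compactness in $H^1\times H^1\times[0,T]$. Since $\cM(t)\subset K(T)$, it suffices to show that $\cM(\cdot)$ has closed graph.

Let $\bar\rho_n\in\cM(t_n)$ and $(\bar\rho_n,t_n)\to(\bar\rho,t)$. Membership in $K(t)$, the support condition and the bound $R$ at $s=t$ pass to the limit. For $s>t$ and a fixed control on $[0,T]$, formula \eqref{eq:push} and the continuity of $\Phi$ give $\rho_n(s)\to\rho(s)$ in distributions. This convergence preserves the bound $R$.
\end{proof}

Set
\[
F(m,a,b)=\big(\dv(am^X),\dv(bm^Y)\big),\qquad Z=\tM\times\tA\times\tB .
\]
On $Z$ we measure distances between fields in $L^2(Q)$. By (H1) and Rellich's theorem, $\tA$ and $\tB$ are relatively compact in $L^2(Q,\R^d)$.

\begin{lemma}\label{lem:F}
Assume {\rm(H1)} and {\rm(H2)}, and let $p\in\cH$.
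\begin{itemize}
\item[$(i)$] There is a constant $C$ such that $\|F\|\le C$ on $Z$ and, along every trajectory in $\tM$,
\begin{gather}
\langle p,m(\tau)-m(t)\rangle=-\int_t^\tau\langle p,F(m(s),\alpha(s),\beta(s))\rangle\,ds,\label{eq:weak}\\
|z(\tau)-z(t)|\le(C+1)(\tau-t).\label{eq:speed}
\end{gather}
\item[$(ii)$] The function $\langle p,F\rangle$ is uniformly continuous on $Z$.
\item[$(iii)$] $|\langle m,F(m,a,b)\rangle|\le\frac M2\|m\|^2$ for all $m\in H^1\times H^1$, $a\in\tA$ and $b\in\tB$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on $F$ follows from $\dv(b\rho)=\rho\dv b+b\cdot\nabla\rho$ and the $H^1$ bound in (H2). By this bound and density, it suffices to prove \eqref{eq:weak} and $(ii)$ when the components of $p$ are in $C_c^\infty$. For such a component $\theta$,
\[
\int\theta\,\dv(b\rho)\,dx=-\int_Q\rho\,b\cdot\nabla\theta\,dx .
\]
Differentiating \eqref{eq:push} in $s$ therefore gives \eqref{eq:weak}, and \eqref{eq:speed} follows by taking the supremum over $\|p\|\le1$. The right-hand side above is a bounded bilinear form in $(\rho,b)\in L^2(Q)\times L^2(Q,\R^d)$, which gives $(ii)$. Finally, $(iii)$ follows from the identity $\int\rho\dv(b\rho)\,dx=\frac12\int\rho^2\dv b\,dx$, valid for $\rho\in H^1(\R^d)$.
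\end{proof}

\section{The differential game}\label{sec:game}

Our last hypothesis concerns the costs.
\begin{itemize}
\item[(H3)] The running cost $\ell$ is a continuous real function on $\tM\times L^2(Q,\R^d)\times L^2(Q,\R^d)$, the fields entering through their restrictions to $Q$. The final cost $\psi$ is continuous on $\{m:(m,T)\in\tM\}$.
\end{itemize}
By compactness, $\psi$ is bounded, and $\ell$ is bounded and uniformly continuous on $Z$. The costs of \cite{BCM2} satisfy (H3). Indeed, they are continuous for the $H^1$ norm of the densities and the $L^2$ norm of the fields, so Proposition \ref{prop:domain} applies, and the fields are considered there on a fixed bounded set (see Remark 1 and the paragraph before Definition 1 of that paper). We assume (H1)--(H3) throughout this section.

Let $\Gamma(t,\tau)$ be the set of non-anticipating maps $\gamma:\cB(t,\tau)\to\cA(t,\tau)$. This means that, for every $s$, two controls which agree a.e.\ on $[t,s]$ have images which agree a.e.\ on $[t,s]$. With $J$ as in \eqref{eq:J}, the lower value is the bounded function
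\[
V(z)=\inf_{\gamma\in\Gamma(t,T)}\ \sup_{\beta\in\cB(t,T)}J(z,\gamma[\beta],\beta),\qquad z=(m,t)\in\tM .
\]
The Hamiltonian is
\[
H(z,p)=\inf_{b\in\tB}\sup_{a\in\tA}\big\{\langle p,F(m,a,b)\rangle-\ell(z,a,b)\big\},\qquad p\in\cH .
\]
We do not need these extrema to be attained. With $D=(D_X,D_Y)$, the equation in \eqref{eq:HJI} reads $-V_t+H(z,DV)=0$.

\subsection{Dynamic Programming Principle and short-time expansion}

For a bounded function $u$ on $\tM$, $z=(m,t)\in\tM$ and $0<h<T-t$, define
\begin{equation}\label{eq:S}
S_hu(z)=\inf_{\gamma\in\Gamma(t,t+h)}\ \sup_{\beta\in\cB(t,t+h)}\Big\{\int_t^{t+h}\ell\big(z(s),\gamma[\beta](s),\beta(s)\big)\,ds+u(z(t+h))\Big\}.
\end{equation}
This expression is monotone in $u$. By \eqref{eq:speed}, it involves only the values of $u$ within distance $(C+1)h$ of $z$.

\begin{proposition}\label{prop:dpp}
$V(z)=S_hV(z)$ for all $z\in\tM$ and $0<h<T-t$.
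\end{proposition}

\begin{proof}
Put $\tau=t+h$, and write a control on $[t,T]$ as the concatenation $\beta_0\oplus\beta_1$ of its restrictions to $[t,\tau]$ and $[\tau,T]$. By non-anticipation, every $\gamma\in\Gamma(t,T)$ has the form
\[
\gamma[\beta_0\oplus\beta_1]=\gamma_0[\beta_0]\oplus\gamma_{\beta_0}[\beta_1],\qquad \gamma_0\in\Gamma(t,\tau),\quad\gamma_{\beta_0}\in\Gamma(\tau,T).
\]
Conversely, any $\gamma_0$ and any family $(\gamma_{\beta_0})$ define in this way a non-anticipating strategy, because two controls that agree beyond time $\tau$ have the same $\beta_0$. Hence
\[
V(z)=\inf_{\gamma_0}\ \inf_{(\gamma_{\beta_0})}\ \sup_{\beta_0}\Big\{\int_t^\tau\ell\,ds+\sup_{\beta_1}J\big(z(\tau),\gamma_{\beta_0}[\beta_1],\beta_1\big)\Big\},
\]
where the integral and $z(\tau)$ depend only on $\gamma_0$ and $\beta_0$. The members of the family can be chosen independently, each of them $\ep$-optimal for $V(z(\tau))$. So the second infimum can be moved inside the braces, where it turns the last term into $V(z(\tau))$.
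\end{proof}

\begin{proposition}\label{prop:exp}
Let $\ph\in C^1(\cH\times[0,T])$, let $z_n=(m_n,t_n)\to z_0=(m_0,t_0)$ in $\tM$ with $t_0<T$, and let $h_n\to0^+$. Then
\[
\frac{S_{h_n}\ph(z_n)-\ph(z_n)}{h_n}\longrightarrow\ph_t(z_0)-H(z_0,D\ph(z_0)).
\]
\end{proposition}

\begin{proof}
Put $p=D\ph(z_0)$, $g(a,b)=\ell(z_0,a,b)-\langle p,F(m_0,a,b)\rangle$ and $G=\sup_b\inf_ag(a,b)$, so that $G=-H(z_0,p)$. By \eqref{eq:speed}, the trajectories issuing from $z_n$ stay, up to time $\tau_n=t_n+h_n$, within a distance $o(1)$ of $z_0$. The mean value theorem and \eqref{eq:speed} give
\[
\ph(z(\tau_n))-\ph(z_n)=h_n\ph_t(z_0)+\langle p,m(\tau_n)-m_n\rangle+o(h_n).
\]
By \eqref{eq:weak} and the uniform continuity of $\ell$ and $\langle p,F\rangle$, it follows that
\[
\int_{t_n}^{\tau_n}\ell\,ds+\ph(z(\tau_n))-\ph(z_n)=h_n\ph_t(z_0)+\int_{t_n}^{\tau_n}g(\alpha(s),\beta(s))\,ds+o(h_n),
\]
with errors that are uniform in the controls. It remains to show that, on any interval,
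\[
\inf_{\gamma\in\Gamma(t,\tau)}\ \sup_{\beta\in\cB(t,\tau)}\int_t^\tau g(\gamma[\beta](s),\beta(s))\,ds=(\tau-t)\,G .
\]
Constant controls $\beta$ give the inequality $\ge$. For the other one, fix $\ep>0$, and take $\delta>0$ such that $|g(a,b)-g(a,b')|\le\ep$ whenever $\|b-b'\|_{L^2(Q)}<\delta$. Cover $\tB$ by finitely many open $\delta$-balls of $L^2(Q)$ with centres $b_i\in\tB$, and choose $a_i\in\tA$ with $g(a_i,b_i)\le G+\ep$. Let $\gamma[\beta](s)=a_i$, where $i$ is the index of the first ball containing $\beta(s)$. Then $\gamma[\beta]$ is measurable and finitely valued, $\gamma$ is non-anticipating, and the integrand is at most $G+2\ep$.
\end{proof}

\subsection{The Hamilton-Jacobi-Isaacs equation for $V$}

\begin{definition}\label{def}
A bounded upper semicontinuous function $u$ on $\tM$ is a \emph{viscosity subsolution} if
\[
-\ph_t(z)+H(z,D\ph(z))\le0
\]
whenever $\ph\in C^1(\cH\times[0,T])$ and $u-\ph$ has a local maximum, relative to $\tM$, at a point $z=(m,t)$ with $t<T$. A bounded lower semicontinuous function is a \emph{viscosity supersolution} if the opposite inequality holds at such local minima. A \emph{viscosity solution} is a function with both properties.
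\end{definition}

For continuous functions this is Definition 1 of \cite{BCM2}. As usual, the final condition replaces the equation at $t=T$. (No inequality could hold there, since adding $c(T-t)$, $c>0$, to a test function preserves a maximum at time $T$.)

Let $V^*(z)=\limsup_{z'\to z}V(z')$ and $V_*(z)=\liminf_{z'\to z}V(z')$, where $z'\in\tM$ and $z'=z$ is allowed. These envelopes are upper and lower semicontinuous, respectively, and $V_*\le V\le V^*$.

\begin{theorem}\label{thm:env}
Under {\rm(H1)--(H3)}, $V^*$ is a viscosity subsolution, $V_*$ is a viscosity supersolution, and both equal $\psi$ at $t=T$.
\end{theorem}

\begin{proof}
If $z\to(\bar m,T)$ in $\tM$, then the integral in \eqref{eq:J} tends to $0$ and, by \eqref{eq:speed}, $m(T)\to\bar m$, uniformly in the controls. Hence $V(z)\to\psi(\bar m)$, which is the last claim.

Let $V^*-\ph$ have a local maximum at $z_0$, with $t_0<T$. We may assume that the maximum value is $0$, so that $V\le\ph$ near $z_0$. Choose $z_n\to z_0$ with $\ep_n:=V(z_n)-\ph(z_n)\to0$, and put $h_n=\sqrt{|\ep_n|}+1/n$. For large $n$, Proposition \ref{prop:dpp} and monotonicity give
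\[
\frac{\ep_n}{h_n}=\frac{S_{h_n}V(z_n)-\ph(z_n)}{h_n}\le\frac{S_{h_n}\ph(z_n)-\ph(z_n)}{h_n}.
\]
By Proposition \ref{prop:exp}, in the limit $0\le\ph_t(z_0)-H(z_0,D\ph(z_0))$. At a local minimum of $V_*-\ph$, the same lines hold with the inequalities reversed.
\end{proof}

\begin{theorem}\label{thm:comp}
Under {\rm(H1)--(H3)}, let $u_1$ be a viscosity subsolution and $u_2$ a viscosity supersolution. If $u_1\le u_2$ at $t=T$, then $u_1\le u_2$ on $\tM$.
\end{theorem}

\begin{proof}
Fix $\eta>0$. There is $k>0$ such that, for $z,z'\in\tM$,
\begin{align}
\ell(z,a,b)-\ell(z',a,b)&\le\eta+k|z-z'|^2&&\text{for all }a\in\tA,\ b\in\tB,\label{eq:k1}\\
u_1(z)-u_2(z')&\le\eta+k|z-z'|^2&&\text{if }t=T\text{ or }t'=T.\label{eq:k2}
\end{align}
Indeed, both left-hand sides are bounded, and both are at most $\eta$ when $|z-z'|$ is small. For \eqref{eq:k1} this is uniform continuity. For \eqref{eq:k2}, the pairs with $\max\{t,t'\}=T$ and $u_1(z)-u_2(z')\ge\eta$ form a compact set that misses the diagonal.

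Put $\lambda=M+2$ and
\[
\Psi(z,z')=e^{\lambda(T-t)}\big(\eta+k|z-z'|^2\big).
\]
The upper semicontinuous function $u_1(z)-u_2(z')-\Psi(z,z')$ attains its maximum on $\tM\times\tM$ at some $(z,z')$. Suppose that $t,t'<T$. Then $\Psi(\cdot,z')$ is a test function for $u_1$ at $z$, and $-\Psi(z,\cdot)$ is one for $u_2$ at $z'$. Both have the gradient $p=2ke^{\lambda(T-t)}(m-m')$, so
\[
-\Psi_t+H(z,p)\le0\le\Psi_{t'}+H(z',p).
\]
Now $-\Psi_t-\Psi_{t'}=\lambda\Psi$, and $F$ is linear in $m$. By Lemma \ref{lem:F}$(iii)$ and \eqref{eq:k1},
\begin{align*}
\lambda\Psi\le H(z',p)-H(z,p)&\le\sup_{a,b}\big\{-\langle p,F(m-m',a,b)\rangle+\ell(z,a,b)-\ell(z',a,b)\big\}\\
&\le Mke^{\lambda(T-t)}\|m-m'\|^2+\eta+k|z-z'|^2\le(M+1)\Psi .
\end{align*}
This is impossible, since $\Psi>0$. Hence $t=T$ or $t'=T$, and by \eqref{eq:k2} the maximum is at most $0$. On the diagonal this says that $u_1-u_2\le\eta e^{\lambda T}$, and $\eta$ is arbitrary.
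\end{proof}

\begin{theorem}\label{thm:main}
Under {\rm(H1)--(H3)}, the lower value $V$ is bounded and uniformly continuous on $\tM$, and it is the unique viscosity solution of \eqref{eq:HJI} on $\tM$.
\end{theorem}

\begin{proof}
Theorems \ref{thm:env} and \ref{thm:comp} give $V^*\le V_*$. Hence $V=V^*=V_*$ is a viscosity solution, continuous on the compact set $\tM$. Uniqueness follows from Theorem \ref{thm:comp}.
\end{proof}

Theorems \ref{thm:comp} and \ref{thm:main} contain Theorems 3.1 and 3.2 of \cite{BCM2}.

\begin{remark}
The upper value is minus the lower value of the game with the populations exchanged and the costs $-\ell$, $-\psi$. It is therefore the unique viscosity solution of \eqref{eq:HJI} with $\sup_a\inf_b$ in place of $\inf_b\sup_a$. If the two Hamiltonians agree, for instance if $\ell$ does not depend on the fields, the game has a value.
\end{remark}

\begin{remark}
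For continuous $u_1,u_2$, Theorem \ref{thm:comp} remains true if the viscosity inequalities are required only for $0<t<T$. Add $\ep/t+\ep/t'$ to $\Psi$. This keeps the maximum away from time $0$, leaves $p$ unchanged and increases $-\Psi_t-\Psi_{t'}$. We obtain $u_1\le u_2$ for $t>0$, and then for $t=0$ by continuity along a trajectory.
\end{remark}

\section{Two examples on the choice of the domain}\label{sec:ex}

\emph{First example: a domain satisfying} (H2). Assume (H1), and suppose that all the admissible fields have a common Lipschitz constant $L$. For $d=1$ this is automatic, with $L=M$. Fix $r,R>0$, and let $\tM$ consist of the $(m^X,m^Y,t)$ whose two densities $\rho$ satisfy
\[
\rho\ge0,\qquad \rho(x)=0\ \text{ for }|x|\ge r+Mt,\qquad \|\rho\|_\infty+\Lip(\rho)\le Re^{(L+2M)t}.
\]
This set is bounded in $H^1$, and it is compact by the Ascoli--Arzel\`a theorem. For invariance, write \eqref{eq:push} as
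\[
\rho(x,t+h)=\bar\rho\big(\Phi(x,t+h,t)\big)\exp\Big(-\int_t^{t+h}(\dv\beta)\big(\Phi(x,t+h,s),s\big)\,ds\Big).
\]
The maps $\Phi(\cdot,t+h,s)$ are $e^{Lh}$-Lipschitz. Hence $\|\rho\|_\infty+\Lip(\rho)$ grows at most by the factor $e^{(L+M)h}(1+Mh)\le e^{(L+2M)h}$. Theorem \ref{thm:main} thus applies on $\tM$, for instance with $\ell=0$ and $\psi(m)=\int m^Xm^Y\,dx$.

\medskip
\emph{Second example: compactness in $H^1$ is very restrictive.} Let $\chi\in C_c^\infty(\R^d)$. For small $c>0$ the fields
\[
b_n(x)=c\,n^{-2}\chi(x)\sin(nx_1)\,e_1,\qquad n\ge1,
\]
obey the bounds in (H1). Suppose that they belong to $\tB$, and that $\tM$ satisfies (H2) and is also compact in $H^1\times H^1\times[0,T]$. We claim that $\chi m^Y=0$ for every $(m,t)\in\tM$ with $t<T$.

Let $\rho_n$ be the evolution of $m^Y$ under $b_n$, and put $r_n=\rho_n(T)-m^Y$. The $H^1$ bound gives $n\dv(b_n\rho_n)=c\chi\rho_n\cos(nx_1)+O(1/n)$ in $L^2$. By \eqref{eq:weak}, $\rho_n(s)\to m^Y$ in $L^2$ uniformly in $s$, and
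\[
nr_n=-c(T-t)\chi m^Y\cos(nx_1)+o(1)\qquad\text{in }L^2 .
\]
Integrate against $\theta\cos(nx_1)$, with $\theta\in C_c^\infty$. The right-hand side tends to $-\frac c2(T-t)\int\theta\chi m^Y\,dx$. The left-hand side equals $-\int\partial_1(\theta r_n)\sin(nx_1)\,dx$, which tends to $0$ because compactness forces $r_n\to0$ in $H^1$. This proves the claim.

So, if all the fields allowed by (H1) are available in an open region, the densities of an $H^1$-compact invariant domain vanish in that region before time $T$. The compactness in $H^1$ postulated in \cite{BCM2} is therefore useful only for smaller control sets. This is why we have stated the theorem under (H2).

\end{document}
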